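# Spare Parts Pools with One-by-One Repair Are Always Stable If and Only If Repair Times Are Exponential

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schlicher, Slikker and van Jaarsveld proved that a joint spare parts pool with threshold rationing always has a stable cost allocation when repair times are exponential. We ask which other repair time distributions give this guarantee in their model, in which parts are repaired one by one, without pauses, at the sum of the partners' repair speeds. There are none. For every non-exponential distribution with finite mean, some pooling situation has an empty core, both under threshold pooling and under optimal history-dependent rationing. The number of partners in that situation depends on the distribution. For every lognormal distribution two partners suffice, and their optimal joint pool can cost arbitrarily many times more than their separate stocks.

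## 1 Introduction

Departments of Defense (DoDs) that operate the same weapon system can save money by sharing its repairable spare parts. Such a pool lasts only if no group of participants would rather leave, a concern documented for the F-35 program by Lorell and Pita (2016). Schlicher, Slikker and van Jaarsveld (2018), henceforth SSJ, model this concern by a cooperative game. Each DoD brings Poisson failures, storage space and repair capacity, and the failed parts of a coalition are repaired one by one at its combined speed. SSJ show that the *core*, the set of cost allocations that no coalition can improve on, may be empty if all demand is accepted while stock lasts. Under *threshold pooling*, which reserves the last parts for DoDs with high downtime costs, it is never empty.

Their theorem assumes exponential repair times. This looks like a matter of convenience, because the savings come from shared stock and a faster repair shop, and both remain available under other distributions. In practice, a standardized overhaul may take a nearly constant time, while corrective maintenance times are often modelled as lognormal (Kline, 1984). We therefore ask: *for which repair time distributions is threshold pooling always stable?*

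We keep the situation of SSJ, including its storage capacities and its repair shop that works whenever a failed part is present. We change only the shape of the repair time distribution, which is common to all DoDs. Our main result is that the core is non-empty in every situation *if and only if* this distribution is exponential (Theorem 2). The same holds if coalitions may use any history-dependent rule to accept or reject demand.

Stability fails on both sides of the exponential distribution (Corollary 1):

- If the squared coefficient of variation is below one and the tail is light, the core can be empty with identical costs and ample storage. This covers constant repair times and Erlang repair times with two or more phases.
- If it equals $v\in(1,\infty)$, the core can be empty with two storage slots, no holding costs and $\lfloor 1/(v-1)\rfloor+7$ DoDs.

The failure can also be large. For every lognormal distribution, there are pairs of DoDs whose optimal joint pool costs arbitrarily many times more than their separate stocks (Theorem 3).

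The proof of the characterization uses situations in which the full pool is indifferent between two strategies. When one DoD leaves, the others switch to whichever strategy has become better, and this option competes with the economies of scale. We find two limiting regimes in which these effects cancel to leading order under exponential repair. The first bounds the moment generating function of the repair time from above, and the second bounds it from below. The two bounds coincide.

The closest earlier results are those of SSJ and of Schlicher et al. (2020), who introduced the proof technique of SSJ. Both concern exponential times. Ha (1997, 2000) describes optimal rationing for exponential and Erlang times, without a game. For neighbouring games, stability does not depend on the distribution. Games with ample repair capacity (Özen et al., 2011; Karsten et al., 2012) rest on the Erlang loss formula, which involves only the mean. For pooled single-server queues with unlimited waiting room, Anily and Haviv (2010) prove core non-emptiness under exponential service, and Peng et al. (2015) do so for $M/G/1$ queues.

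It is also known that merging servers can be harmful, when service times are highly variable (Brumelle, 1971) or differ between the parties (Smith and Whitt, 1981; Yu et al., 2015). Theorem 3 is in that tradition, but the harm is unbounded for one fixed, common distribution, and it survives optimal rationing. We know of no earlier characterization of the exponential distribution by core non-emptiness.

Section 2 collects preliminaries. Section 3 defines the situation and its two games, and Section 4 contains the main results. Section 5 concludes. The lemmas are proved in the appendix.

## 2 Preliminaries

### 2.1 Single-server queues

Let $W>0$ be a random variable with distribution $G$ and mean one. Write $m_k=\mathbb E W^k$ and $M(s)=\mathbb E e^{sW}$, either of which may be infinite. For $\rho\in(0,1)$, let $A$ be Poisson with random mean $\rho W$. This is the number of arrivals during one service in the $M/G/1$ queue with load $\rho$.

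We use two standard results (Tijms, 2003, Chapter 9). First, the stationary probabilities $\pi_j=\pi_j(\rho)$ of $j$ customers in this queue satisfy the Pollaczek–Khinchine formula

$$\Pi(x)=\sum_{j\ge0}\pi_jx^j=\frac{(1-\rho)\,\alpha(x)}{1-Q(x)},\tag{1}$$

where

$$\alpha(x)=M(\rho(x-1)),\qquad Q(x)=\frac{\alpha(x)-1}{x-1}=\sum_{j\ge0}\mathbb P(A>j)\,x^j .$$

In particular, each $\pi_j$ is positive and smooth in $\rho\in(0,1)$. Put $t_K=\sum_{j\ge K}\pi_j$.

Second, consider the $M/G/1/K$ queue, which holds at most $K\ge1$ customers. For $j<K$, it contains $j$ customers during a fraction $\pi_j/(1-\rho t_K)$ of the time, and a departure leaves $j$ customers behind with probability $\pi_j/(1-t_K)$. Hence its loss probability and its mean number of free places are

$$B_K(\rho)=\frac{(1-\rho)t_K}{1-\rho t_K},\qquad I_K(\rho)=\frac{K-\sum_{j=1}^Kt_j}{1-\rho t_K}.\tag{2}$$

We set $B_0=1$ and $I_0=0$. The long-run number of *losses per service* is

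$$\ell_K(\rho)=\frac{B_K}{1-B_K}=\frac{(1-\rho)t_K}{1-t_K}.\tag{3}$$

For instance, $\ell_1(\rho)=\rho$ and $\ell_2(\rho)=\rho-1+M(-\rho)$. The formula $B_1=\rho/(1+\rho)$ holds for all $\rho>0$. Primes on $\pi_j,t_K,B_K,I_K$ and $\ell_K$ denote derivatives in $\rho$.

### 2.2 Cooperative games and balancedness

A cost game $(N,c)$ with $N=\{1,\dots,n\}$ assigns a cost $c(S)$ to each coalition $S\subseteq N$. For $x\in\mathbb R^N$, write $x_S=\sum_{i\in S}x_i$. The *core* consists of all $x$ with $x_N=c(N)$ and $x_S\le c(S)$ for every $S$.

We need only one of the balancedness conditions of Bondareva (1963) and Shapley (1967). Adding the constraints of the coalitions $N\setminus\{i\}$ shows that a game with a non-empty core satisfies

$$\sum_{i\in N}c(N\setminus\{i\})\ge(n-1)\,c(N).\tag{4}$$

## 3 Pooling situation with general repair times and two associated games

### 3.1 Joint spare parts pooling situation

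As in SSJ, a *situation* is a tuple $\theta=(N,\lambda,C,h,\mu,d)$. The failures of DoD $i$ form a Poisson process with rate $\lambda_i>0$, independently of the other DoDs. DoD $i$ owns $C_i\in\{0,1,2,\dots\}$ storage slots, each costing $h_i\ge0$ per time unit while occupied. It has repair speed $\mu_i>0$ and downtime cost $d_i\ge0$.

A coalition $S$ first chooses a number $K\le C_S$ of spare parts, all initially in stock. Parts in stock occupy its cheapest slots. Each failure creates a demand, which is accepted or rejected. Rejecting a demand of DoD $i$ costs $d_i$, and rejection is forced when the stock is empty. An accepted demand takes a part from stock and sends a failed part to the repair shop.

The shop works on one part at a time whenever it has any, and returns repaired parts to stock. The $j$th repair lasts $W_j/\mu_S$. Here $W_1,W_2,\dots$ have distribution $G$ and are independent of each other and of the failures. The model of SSJ is the case of exponential $G$.

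### 3.2 Threshold pooling and optimal pooling games

A *strategy* consists of $K$ and an acceptance rule. The rule may use independent randomization and the whole observed history, including the elapsed repair time. The cost of a strategy is the limit superior of its expected cost per time unit. A *threshold strategy* accepts a demand exactly when the stock exceeds a level that depends only on the demanding DoD.

In the *threshold pooling game*, $c_T(S)$ is the least cost of a threshold strategy for $S$. In the *optimal pooling game*, $c_*(S)$ is the infimum over all strategies. Thus $c_*\le c_T$.

**Theorem 1** (SSJ; for the optimality of thresholds see also Ha, 1997, 2000). *If $G$ is exponential, then in every situation $c_T=c_*$, and this game has a non-empty core.*

To treat both games at once, define

$$\Delta(\theta)=\sum_{i\in N}c_T(N\setminus\{i\})-(n-1)\,c_*(N).$$

If $\Delta(\theta)<0$, then both games violate (4), so both cores are empty.

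### 3.3 Coalitional costs in two special cases

The first case has no holding costs and two downtime costs, $1+\delta$ and $\delta$, where $\delta\ge0$. We call the corresponding DoDs *urgent* and *routine*. We subtract an additive term from both games by writing $\hat c_T(S)=c_T(S)-\delta\lambda_S$ and $\hat c_*(S)=c_*(S)-\delta\lambda_S$.

**Lemma 1.** *In this case, let $S$ have $K\ge1$ slots, speed $\mu$, total urgent failure rate $\rho\mu$ with $\rho\in(0,1)$, and total routine failure rate $\Lambda$. Write $\ell=\ell_K(\rho)$. Then:*

*(i) $\hat c_T(S)\le(\ell-\delta)\,\rho\mu/(1+\ell)$;*

*(ii) if $\Lambda>0$, then $\hat c_T(S)\le(\ell-\delta)\mu+\delta\mu^2/\Lambda$;*

*(iii) if $\delta\le\ell$, then $\hat c_*(S)$ and $\hat c_T(S)$ both equal the bound in (i).*

Bound (i) comes from rejecting all routine demand. Bound (ii) comes from accepting it only when the repair shop is idle.

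In the second case all costs are identical, and rationing does not help.

**Lemma 2.** *Suppose that $d_i=d$ and $h_i=1$ for all $i\in S$, and that $0<\lambda_S<\mu_S$. Then*

$$c_*(S)=c_T(S)=\min_{0\le K\le C_S}f_K(\lambda_S,\mu_S),\qquad\text{where } f_K(\lambda,\mu)=\lambda d\,B_K(\lambda/\mu)+I_K(\lambda/\mu).$$

**Remark 1.** In the constructions below we give some DoDs a zero failure rate or a zero repair speed, which Lemmas 1 and 2 allow. This only simplifies notation. Each time, the lemmas determine $c_*(N)$ from the total rates, and they bound $c_T(N\setminus\{i\})$ by continuous functions of the total rates of $N\setminus\{i\}$. We can therefore move a little repair speed to the DoDs that have none, and likewise a little failure rate within each cost class. The totals of $N$ do not change, so a negative bound on $\Delta$ stays negative, and all rates become positive.

### 3.4 Two examples

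**Example 1.** SSJ illustrate the benefit of thresholds with $\lambda=(1,5)$, $C=(1,1)$, $h=(0,0)$, $\mu=(1,1)$ and $d=(4,1)$. For every $G$, we have $c_T(\{1\})+c_T(\{2\})=2+4\tfrac16=6\tfrac16$. Let $\ell=\ell_2(\tfrac12)=M(-\tfrac12)-\tfrac12$. If $\ell\ge\frac13$, then Lemma 1(iii), with $\delta=\frac13$ and all costs multiplied by three, gives

$$c_*(N)=6+\frac{3\ell-1}{1+\ell}.$$

This exceeds $6\frac16$ when $\ell>\frac7{17}$, that is, when $M(-\frac12)>\frac{31}{34}$. Both cores are then empty. One such $G$ is the gamma distribution with shape $\frac1{32}$. △

**Example 2.** Let repair times be constant. There are 50 DoDs with failure rate $0.01$ and no repair speed, and 51 DoDs with repair speed $1/51$ and no failures. All have $d_i=356$, $h_i=1$ and at least five slots. Formula (1) gives

$$1-t_{k+1}=(1-\rho)\sum_{j=0}^ke^{j\rho}\frac{(-j\rho)^{k-j}}{(k-j)!},$$

which leads to the following rounded values.

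| Coalition | $\rho$ | $K$ | $B_K$ | $I_K$ | $f_K$ |
|---|---|---|---|---|---|
| all DoDs | 0.50 | 4 | 0.00768425 | 3.281090 | 4.648886 |
| all DoDs | 0.50 | 5 | 0.00217596 | 4.260979 | 4.648300 |
| without one of the 50 | 0.49 | 4 | 0.00700627 | 3.301870 | 4.524044 |
| without one of the 51 | 0.51 | 5 | 0.00245983 | 4.237500 | 4.675348 |

Five parts are optimal for $N$, because three or fewer cost more than $4.8$ in downtime, and six or more cost more than $5$ to hold. Hence

$$\Delta\le 50\cdot4.52405+51\cdot4.67536-100\cdot4.64829<-0.18.$$

Both cores are empty. △

## 4 Core non-emptiness characterizes exponential repair times

We prove the converse of Theorem 1 in two steps. Step 1 shows that stability forces $M(s)\le1/(1-s)$ on $(0,1)$. Step 2 gives the opposite inequality.

### 4.1 Step 1: Repair times that are too variable

We start from a pool that is indifferent about letting routine demand fill the idle time of its shop. After losing some urgent demand, it prefers to do so. After losing some repair speed, it prefers not to.

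**Definition 1.** Let $K,p,q\ge2$ be integers, let $\Lambda>0$ and $0<\rho<1-1/q$, and put $\delta=\ell_K(\rho)$. The situation $\theta(K,p,q,\Lambda,\rho)$ has no holding costs and consists of

- $p$ urgent DoDs, each with failure rate $\rho/p$;
- $q$ urgent DoDs, each with repair speed $1/q$;
- $K$ urgent DoDs, each with one slot;
- one routine DoD with failure rate $\Lambda$.

All rates and capacities not listed are zero.

**Lemma 3.** *With $\rho^-=\rho(p-1)/p$ and $\rho^+=\rho q/(q-1)$, this situation satisfies*

$$\Delta\le p\big[\ell_K(\rho^-)-\ell_K(\rho)\big]+\frac{p\,\ell_K(\rho)}{\Lambda}+q\rho\,\frac{\ell_K(\rho^+)-\ell_K(\rho)}{1+\ell_K(\rho^+)}+K\rho\,\ell_{K-1}(\rho).\tag{5}$$

The moments of $G$ enter through a light-traffic estimate of a familiar kind.

**Lemma 4.** *For every $K\ge1$, we have $\lim_{\rho\downarrow0}\ell_K(\rho)/\rho^K=m_K/K!$, also when $m_K=\infty$.*

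If the right-hand side of (5) is never negative, we obtain a differential inequality that links $\ell_K$ to $\ell_{K-1}$. Integrating it bounds every moment by the corresponding exponential moment.

**Lemma 5.** *If $m_k>k!$ for some $k$, then $\Delta(\theta)<0$ for some situation $\theta$ with no holding costs and two downtime costs.*

### 4.2 Step 2: Repair times that are too regular

We now use the choice of the number of parts, as in Example 2. The pool is indifferent between $K$ and $K+1$ parts, with $K$ large. Its economies of scale are then approximately its holding cost $K$. The option to switch turns out to be worth approximately $\eta K$, where $\eta$ is the following constant.

**Lemma 6.** *Suppose that $M$ is finite on $[0,s_0)$, and let $0<s<s_0$. Put*

$$z=M(s),\qquad\rho=\frac{s}{z-1},\qquad\eta=\frac{sM'(s)\,(z-1)}{z\,\big(sM'(s)-z+1\big)}.$$

*Then $\rho\in(0,1)$ and $\eta>0$. At this load there is a $\gamma>0$ such that, as $K\to\infty$,*

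$$B_K\sim\gamma z^{-K},\qquad\rho B_K'\sim\eta K\gamma z^{-K},\qquad I_K-K\text{ converges},\qquad I_K'=O(1).$$

For the exponential distribution, $\eta=1$ at every load. In general, $\eta>1$ is equivalent to $sM'(s)<M(s)(M(s)-1)$.

**Lemma 7.** *Suppose that $M$ is finite on $[0,s_0)$ and that $sM'(s)<M(s)(M(s)-1)$ for some $s\in(0,s_0)$. Then $\Delta(\theta)<0$ for some situation $\theta$ with identical downtime costs and identical holding costs. All storage capacities in $\theta$ may be taken arbitrarily large.*

The two steps now combine to give the main result.

**Theorem 2.** *Let $G$ be a distribution on $(0,\infty)$ with mean one. For the model of Section 3, the following are equivalent:*

*(a) $G$ is exponential;*

*(b) the threshold pooling game has a non-empty core in every situation;*

*(c) the optimal pooling game has a non-empty core in every situation;*

*(d) $\Delta(\theta)\ge0$ in every situation with at least two DoDs.*

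**Proof.** By Theorem 1, (a) implies (b) and (c). Each of these implies (d), by (4) and $c_*\le c_T$.

Assume (d). Lemma 5 gives $m_k\le k!$ for all $k$, so

$$M(s)=\sum_{k\ge0}\frac{m_k}{k!}s^k\le\frac1{1-s}\qquad\text{for }0\le s<1.\tag{6}$$

Hence Lemma 7 applies with $s_0=1$, and it shows that $sM'(s)\ge M(s)(M(s)-1)$ on $(0,1)$. The function $g(s)=(1-1/M(s))/s$ therefore satisfies

$$g'(s)=\frac{sM'(s)-M(s)(M(s)-1)}{s^2M(s)^2}\ge0 .$$

Since $g(0+)=m_1=1$, we obtain $g\ge1$. This means that $M(s)\ge1/(1-s)$ on $(0,1)$.

So (6) is an equality, and $m_k=k!$ for all $k$. Then $M(s)=1/(1-s)$ for $|s|<1$, which identifies $G$ as exponential. □

The variance indicates which kind of counterexample is available.

**Corollary 1.** *Let $v$ be the variance of $W$.*

*(i) If $v<1$ and $M(s)<\infty$ for some $s>0$, then both cores are empty in some situation with identical costs and arbitrarily large storage capacities.*

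*(ii) If $1<v<\infty$, then both cores are empty in some situation with no holding costs, two slots in total and $\lfloor1/(v-1)\rfloor+7$ DoDs.*

**Proof.** For (i), expanding at zero gives $sM'(s)-M(s)(M(s)-1)=\frac12(v-1)s^2+O(s^3)$. So Lemma 7 applies for small $s$.

For (ii), take $K=q=2$, $p=\lfloor1/(v-1)\rfloor+2$ and $\Lambda=1/\rho$ in Definition 1. There are $p+5$ DoDs. Divide the right-hand side of (5) by $\rho^2$ and let $\rho\downarrow0$. By Lemma 4, the limit is

$$-\frac{1+v}{2}\Big(2-\frac1p\Big)+2=1-v+\frac{1+v}{2p}.$$

It is negative because $p>\frac12+\frac1{v-1}$. Remark 1 makes all rates positive. □

### 4.3 Unbounded losses for two DoDs

Let $\Gamma(G)$ be the supremum of

$$\frac{c_*(\{1,2\})}{c_T(\{1\})+c_T(\{2\})}$$

over all situations with two DoDs, no holding costs and positive downtime costs. A ratio above one makes both cores empty.

**Theorem 3.** *For every $k\ge1$ with $m_k<\infty$,*

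$$\Gamma(G)\ge\frac1{2(k+1)}\sqrt{\frac{m_{k+1}}{e\,m_k}} .$$

*In particular, $\Gamma(G)=\infty$ if $G$ is lognormal, is Weibull with shape below $\frac12$, or has an infinite moment.*

**Proof.** Let $\varepsilon>0$, $0<\lambda<k$ and $\delta=\ell_{k+1}(\lambda/(k+1))$. Take

$$(\lambda_1,\mu_1,C_1,d_1)=(\lambda,k,k,1+\delta),\qquad(\lambda_2,\mu_2,C_2,d_2)=(\varepsilon,1,1,\delta).$$

Lemma 1(iii) gives $c_*(\{1,2\})=\delta(\lambda+\varepsilon)\ge\delta\varepsilon$. A DoD on its own can fill all its slots and accept whenever possible. Hence $c_T(\{1\})\le(1+\delta)\lambda\,\ell_k(\lambda/k)$ and $c_T(\{2\})\le\delta\varepsilon^2$. Therefore

$$\frac1{\Gamma(G)}\le\varepsilon+\lim_{\lambda\downarrow0}\frac{(1+\delta)\lambda\,\ell_k(\lambda/k)}{\varepsilon\,\ell_{k+1}(\lambda/(k+1))}
=\varepsilon+\frac{(k+1)^2(1+1/k)^k\,m_k}{\varepsilon\,m_{k+1}},$$

where the equality follows from Lemma 4. Use $(1+1/k)^k\le e$ and take the infimum over $\varepsilon$ to obtain the stated bound.

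If $\log W$ is normal with variance $\sigma^2>0$, then $m_{k+1}/m_k=e^{\sigma^2k}$. For a Weibull distribution with shape $a$, this ratio is of order $k^{1/a}$. The bound thus tends to infinity with $k$ in the first case, and also in the second if $a<\frac12$. If some moment is infinite, take the largest $k$ with $m_k<\infty$. □

## 5 Concluding remarks

The exponential assumption in the theorem of SSJ cannot be replaced by any other distribution, however close. Better information about the repairs does not remove our counterexamples. Their lower bounds remain valid if the pool knows all $W_j$ in advance (Lemma 8), or observes the Erlang phases as in Ha (2000).

A different repair discipline does remove them. Suppose that the shop divides its speed equally over all parts present. Under a threshold strategy, it is then a processor-sharing queue with state-dependent Poisson arrivals. The stationary number of customers in such a queue depends on $G$ only through its mean (see Zachary, 2007), and its distribution determines the cost. So $c_T$ coincides with the exponential game and has a non-empty core for every $G$.

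Theorem 2 concerns a guarantee over all situations, and a particular pool may well be stable under non-exponential repair. The violation in Example 2 is small, and Theorem 3 uses very low loads. Three questions remain open:

- Our counterexamples may use many DoDs when $G$ is nearly exponential. We have not shown that this is necessary.
- Step 1 uses scarce storage, including DoDs without slots. Theorem 2 does not determine the stable distributions when all DoDs have unlimited storage.
- Our shop never pauses. Step 2 does not cover a pool that can suspend or restart a repair in progress.

## 6 Appendix

For a given strategy, let $F(\tau)$ count the failures and $R(\tau)$ the completed repairs up to time $\tau$. With at most $K$ parts, the number of accepted demands lies between $R(\tau)$ and $R(\tau)+K$. Costs are non-negative, so by Fatou's lemma an almost sure lower bound on the long-run average cost also bounds the cost of the strategy. The first two proofs use Lemma 8, which is stated and proved at the end of this appendix.

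### Proof of Lemma 1

Let $U(\tau)$ count the rejected urgent demands. Every rejection costs $\delta$, and an urgent one costs one unit more. The cost up to time $\tau$ is therefore

$$\delta F(\tau)+U(\tau)-\delta R(\tau)+O(1).\tag{7}$$

Consider two threshold strategies with $K$ parts that accept urgent demand whenever possible. The first rejects all routine demand. The second accepts it only when all $K$ parts are in stock.

Under both, a busy period of the shop starts with one part and admits only urgent demand after that. It is thus distributed as a busy period of the $M/G/1/K$ queue with load $\rho$. No urgent demand is rejected outside busy periods, so both strategies reject $\ell$ urgent demands per repair. By (7), their cost is $\delta\lambda_S+(\ell-\delta)x$, where $x$ is the long-run number of repairs per time unit.

For the first strategy, $x=\rho\mu(1-B_K)=\rho\mu/(1+\ell)$, which gives (i). For the second, each repair is followed by at most one idle period, whose mean is at most $1/\Lambda$. Hence

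$$\mu\ge x\ge(1/\mu+1/\Lambda)^{-1}\ge\mu-\mu^2/\Lambda,$$

which gives (ii).

For (iii), take any strategy. Almost surely,

$$U(\tau)\ge\ell R(\tau)-o(\tau)\qquad\text{and}\qquad U(\tau)\ge\rho\mu\tau-R(\tau)-o(\tau).$$

The first inequality is Lemma 8(i) with the urgent failures tagged. The second holds because at most $R(\tau)+K$ urgent demands are accepted. Combine them with the non-negative weights $(1+\delta)/(1+\ell)$ and $(\ell-\delta)/(1+\ell)$, which sum to one. This gives

$$U(\tau)-\delta R(\tau)\ge\frac{(\ell-\delta)\rho\mu}{1+\ell}\,\tau-o(\tau).$$

By (7), $\hat c_*(S)$ is at least the bound in (i). □

### Proof of Lemma 2

Stocking $K$ parts and accepting whenever possible is a threshold strategy with cost $f_K(\lambda_S,\mu_S)$. We show that no strategy with $K$ parts costs less. This is clear for $K=0$.

For $K\ge1$, tag all failures and apply Lemma 8. Part (i) gives $F(\tau)\ge(1+\ell_K)R(\tau)-o(\tau)$, so $R(\tau)\le\lambda_S(1-B_K)\tau+o(\tau)$. With $X$ and $w$ as in that lemma, the cost up to time $\tau$ is

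$$\begin{aligned}
d\,[F(\tau)-R(\tau)]+K\tau-\int_0^\tau X(u)\,du+O(1)
&\ge(\lambda_Sd+K)\tau-(d+w)R(\tau)-o(\tau)\\
&\ge(\lambda_Sd\,B_K+I_K)\,\tau-o(\tau).
\end{aligned}$$

The first inequality is Lemma 8(ii). The second uses the bound on $R(\tau)$ and the identity $w\lambda_S(1-B_K)=K-I_K$. □

### Proof of Lemma 3

Since $\sum_i\lambda_{N\setminus\{i\}}=(n-1)\lambda_N$, we may compute $\Delta$ from $\hat c_T$ and $\hat c_*$. Lemma 1(iii) gives $\hat c_*(N)=0$, so $\Delta=\sum_i\hat c_T(N\setminus\{i\})$. There are four cases.

*Case 1: $i$ has urgent failures.* The remaining DoDs have speed one and urgent load $\rho^-$. Lemma 1(ii) bounds the term by $\ell_K(\rho^-)-\delta+\delta/\Lambda$.

*Case 2: $i$ has repair speed.* The urgent failure rate stays $\rho$, and the urgent load becomes $\rho^+<1$. Lemma 1(i) bounds the term by $\rho(\ell_K(\rho^+)-\delta)/(1+\ell_K(\rho^+))$.

*Case 3: $i$ has a slot.* Lemma 1(i) with $K-1$ slots bounds the term by $\rho(\ell_{K-1}(\rho)-\delta)/(1+\ell_{K-1}(\rho))\le\rho\,\ell_{K-1}(\rho)$.

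*Case 4: $i$ is the routine DoD.* Lemma 1(i) bounds the term by zero.

These cases occur $p$, $q$, $K$ and $1$ times, respectively. Adding the bounds gives (5). □

### Proof of Lemma 4

Suppose that a departure from the $M/G/1/K$ queue leaves $j$ customers. The next service starts with $\max\{j,1\}$ customers, and all arrivals during it beyond the free places are lost. Hence

$$\ell_K=\sum_{j=0}^{K-1}\frac{\pi_j}{1-t_K}\;\mathbb E\big(A-K+\max\{j,1\}\big)^+ .\tag{8}$$

The weights sum to one, and every expectation is at least $\mathbb P(A=K)=\rho^K\,\mathbb E[W^Ke^{-\rho W}]/K!$. Monotone convergence gives $\liminf_{\rho\downarrow0}\ell_K/\rho^K\ge m_K/K!$.

For the upper bound we may assume $m_K<\infty$. We use induction, starting from $\ell_1=\rho$. For $1\le r\le K$,

$$\mathbb E(A-r+1)^+\le\mathbb E\binom Ar=\frac{m_r\rho^r}{r!}.$$

So the terms with $j\le1$ in (8) contribute at most $m_K\rho^K/K!$ in total. For $2\le j<K$, the expectation is $O(\rho^{K+1-j})$. Moreover, $\pi_j\le t_j\le\ell_j/(1-\rho)=O(\rho^j)$ by (3) and the induction hypothesis, and $1-t_K\ge1-\rho$. These terms are therefore $O(\rho^{K+1})$. □

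### Proof of Lemma 5

Suppose that no such situation exists. By Lemma 3 and Remark 1, the right-hand side of (5) is then non-negative for all parameters. Fix $K\ge2$ and $\rho\in(0,1)$. Let first $\Lambda\to\infty$ and then $p=q\to\infty$. This gives

$$0\le-\rho\,\ell_K'+\frac{\rho^2\,\ell_K'}{1+\ell_K}+K\rho\,\ell_{K-1}.$$

Since $1-\rho/(1+\ell_K)\ge1-\rho>0$, it follows that

$$\ell_K'(\rho)\le\frac{K\,\ell_{K-1}(\rho)}{1-\rho}.\tag{9}$$

Put $L(\rho)=-\log(1-\rho)$. We show by induction that $\ell_K\le L^K$ on $(0,1)$. For $K=1$ this reads $\rho\le L(\rho)$. If it holds for $K-1$, then (9) gives $\ell_K'\le(L^K)'$. Also $\ell_K(0+)=0$, by (3) and $t_K\le t_1=\rho$. Integrating gives the claim for $K$.

As $L(\rho)\sim\rho$ for $\rho\downarrow0$, Lemma 4 yields $m_K\le K!$ for every $K$. This contradicts the hypothesis. □

### Proof of Lemma 6

Strict convexity of $M$ gives $s<z-1<sM'(s)$. Hence $\rho\in(0,1)$ and $\eta>0$.

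The functions $\alpha$ and $Q$ in (1) are analytic in the disc $|x|<1+s_0/\rho$, jointly with $\rho$. This disc contains $z=1+s/\rho$, and there $\alpha(z)=z$ and $Q(z)=1$. All coefficients of $Q$ are positive. Thus $z$ is the only zero of $1-Q$ in $|x|\le z$, and it is simple. The same is then true in a slightly larger disc. The partial derivatives of $Q$ at $z$ are

$$Q_x(z)=\frac{\rho M'(s)-1}{z-1},\qquad Q_\rho(z)=M'(s),\qquad\text{so that}\qquad\frac{\rho\,Q_\rho(z)}{z\,Q_x(z)}=\eta .$$

In the larger disc, the only singularity of $\Pi$ is a simple pole at $z$. Its principal part is $\gamma_0(1-x/z)^{-1}$, where $\gamma_0=(1-\rho)/Q_x(z)>0$. Likewise,

$$\sum_{j\ge0}\rho\,\pi_j'x^j=\rho\,\partial_\rho\Pi=\frac{\rho\,\partial_\rho[(1-\rho)\alpha]}{1-Q}+\Pi\,\frac{\rho\,Q_\rho}{1-Q}$$

has only a double pole at $z$, with leading term $\eta\gamma_0(1-x/z)^{-2}$. Subtracting the principal parts leaves power series with radius of convergence greater than $z$ (compare Flajolet and Sedgewick, 2009, Theorem IV.10). Therefore

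$$\pi_j\sim\gamma_0z^{-j},\qquad\rho\,\pi_j'\sim\eta j\gamma_0z^{-j}.$$

Since $\Pi(1)=1$ at every load, we have $\sum_j\pi_j'=0$, and so $t_K'=\sum_{j\ge K}\pi_j'$. With $\gamma_1=\gamma_0z/(z-1)$, we obtain $t_K\sim\gamma_1z^{-K}$ and $\rho\,t_K'\sim\eta K\gamma_1z^{-K}$.

Substitution in (2) gives the two claims about $B_K$, with $\gamma=(1-\rho)\gamma_1$. It also gives those about $I_K$, because $\sum_j(t_j+|t_j'|)<\infty$ and $K(t_K+|t_K'|)\to0$. □

### Proof of Lemma 7

Take $z$, $\rho$ and $\eta$ from Lemma 6. The hypothesis says that $\eta>1$. Below, all queueing quantities are evaluated at $\rho$. Since $B_j>B_{j+1}$, we can define

$$b_j=\frac{I_{j+1}-I_j}{\rho\,(B_j-B_{j+1})},\qquad\text{so that}\qquad f_{j+1}(\rho,1)-f_j(\rho,1)=\rho\,(B_j-B_{j+1})(b_j-d).$$

By Lemma 6, $b_j$ is asymptotic to a positive multiple of $z^j$. So for every large $K$, we have $b_j<b_K$ for $j<K$ and $b_j>b_K$ for $j>K$. With $d=b_K>0$, both $K$ and $K+1$ then minimize $j\mapsto f_j(\rho,1)$.

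Take $p$ DoDs with failure rate $\rho/p$ and no repair speed, and $p$ DoDs with repair speed $1/p$ and no failures, where $p>1/(1-\rho)$. Give each of them downtime cost $d$, holding cost one and any capacity of at least $K+1$. By Lemma 2, $c_*(N)=f_K(\rho,1)=f_{K+1}(\rho,1)$.

Let a coalition that misses a DoD of the first kind stock $K$ parts, and let one that misses a DoD of the second kind stock $K+1$ parts. Since $\Delta=c_*(N)+\sum_i[c_T(N\setminus\{i\})-c_*(N)]$, we get

$$\Delta\le f_K(\rho,1)+p\big[f_K(\rho-\tfrac\rho p,1)-f_K(\rho,1)\big]+p\big[f_{K+1}(\rho,1-\tfrac1p)-f_{K+1}(\rho,1)\big].$$

As $p\to\infty$, the right-hand side tends to

$$\begin{aligned}
f_K-\rho\,\partial_\lambda f_K-\partial_\mu f_{K+1}
&=I_K-\rho^2d\,(B_K'-B_{K+1}')+\rho\,(I_{K+1}'-I_K')\\
&=I_K-(I_{K+1}-I_K)\,\frac{\rho\,(B_K'-B_{K+1}')}{B_K-B_{K+1}}+\rho\,(I_{K+1}'-I_K')\\
&=(1-\eta)K+o(K).
\end{aligned}$$

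The first equality follows by differentiating at $(\rho,1)$. The second substitutes $d=b_K$. The third is Lemma 6, as $K\to\infty$.

Choose $K$ so large that this limit is negative, and then $p$ so large that the bound on $\Delta$ is negative. Remark 1 makes all rates positive. □

### A sample-path comparison

**Lemma 8.** *Let a coalition have speed $\mu$. Tag the failures of some of its DoDs, with total rate $\rho\mu$, where $\rho\in(0,1)$. Let $K\ge1$ and consider any strategy with at most $K$ parts. The strategy may also use information that is independent of the failure processes, including all $W_j$. Let $U(\tau)$ count its rejected tagged demands, and let $X(u)$ be the number of parts in the shop at time $u$. Then, almost surely:*

*(i) $U(\tau)\ge\ell_K(\rho)R(\tau)-o(\tau)$;*

*(ii) if all failures are tagged and there are exactly $K$ parts, then*

$$\int_0^\tau X(u)\,du\le wR(\tau)+o(\tau),\qquad\text{where } w=\frac{K-I_K}{\rho\mu(1-B_K)}.$$

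### Proof of Lemma 8

Delete the idle periods of the shop from the time axis, and call what remains the *repair clock*. On this clock, repairs end at the times $(W_1+\dots+W_r)/\mu$.

Condition on all $W_j$ and on the strategy's other information. The start and end of each repair are then stopping times for the failure processes. By the strong Markov property, the tagged failures on the repair clock form a Poisson process with rate $\rho\mu$, independent of the $W_j$. If only finitely many repairs ever start, we continue this process with an independent copy.

Define a reference stock $\bar Y$ on the repair clock, starting at $K-1$. At a tagged failure it falls by one if it is positive, and otherwise a counter $\bar U$ rises by one. At a repair completion it becomes $\min\{\bar Y+1,K-1\}$. Then $K-\bar Y$ is the $M/G/1/K$ queue with its idle periods deleted, and $\bar U$ counts its losses. By the strong law for regenerative processes, over the first $r$ repairs we have almost surely

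$$\bar U=\ell_Kr+o(r),\qquad\int(K-\bar Y)=wr+o(r).\tag{10}$$

Let $Y$ be the actual stock on the repair clock, and let $U^0$ count the tagged demands rejected on that clock. One part is always under repair, so $Y\le K-1$. We claim that at all times

$$U^0-\bar U\ge(Y-\bar Y)^+.$$

This holds initially, and each type of event preserves it:

- An untagged failure can only lower $Y$.
- A completion, together with any idle period that follows, takes $Y$ to at most $\min\{Y+1,K-1\}$. The right-hand side does not increase.
- A tagged demand that both systems accept, or that both reject, changes neither side.
- If only the strategy rejects, the left-hand side rises by one and the right-hand side by at most one.
- If only the reference system rejects, then $Y>\bar Y=0$, and both sides fall by one.

Thus $U(\tau)$ is at least the value of $\bar U$ after $R(\tau)$ repairs. Since $R(\tau)=O(\tau)$ almost surely, (10) gives (i).

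Under the assumptions of (ii), $Y$ starts at $K-1$ and moves by the same rule as $\bar Y$ at completions. It falls only at tagged failures. Hence $Y\ge\bar Y$ throughout, and $X=K-Y\le K-\bar Y$ on the repair clock. As $X=0$ during idle periods, $\int_0^\tau X(u)\,du$ is at most the reference integral over the first $R(\tau)+1$ repairs. Now (10) gives (ii). □
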